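\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}
\newcommand{\wt}{\widetilde}
\newcommand{\qchannel}{\mathbf{QChan}}

\title{An elementary proof of the optimal lower bound for\\
quantum channel tomography away from the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
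Let an unknown quantum channel map dimension $d_1$ to dimension $d_2$ with at most $r$ Kraus operators, where $rd_2\geq 2d_1$.
Chen, Zhang, and Yu proved that learning it to diamond norm error $\varepsilon$ takes $\Omega(rd_1d_2/\varepsilon^2)$ queries, even if the queries are adaptive and coherent.
We give a short, self-contained proof of their theorem.
The algorithm is analyzed by applying Parseval's identity to its final state and counting monomials.
The hard channels come from a greedy code of sign matrices.
The proof needs no quantum combs, Haar integrals, or representation theory, and it treats even and odd output dimensions together.
\end{abstract}

\section{Introduction}

In \emph{quantum channel tomography}, an algorithm calls an unknown channel as a black box and must return a description of it that is accurate in diamond norm.
The cost is the number of calls.
It depends on the input dimension $d_1$, the output dimension $d_2$, a bound $r$ on the Kraus rank, and the error $\varepsilon$.
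Trace preservation forces $rd_2\geq d_1$, and the case of equality is known as the boundary.

Two special cases were understood first.
For states ($d_1=1$) the cost is $\Theta(rd_2/\varepsilon^2)$ \cite{OW16,HHJWY17,SSW25}, and for $d$-dimensional unitaries it is $\Theta(d^2/\varepsilon)$ \cite{HKOT23}.
For general channels, Mele and Bittel \cite{MB25} and Chen, Yu, and Zhang \cite{CYZ25} gave algorithms with $O(rd_1d_2/\varepsilon^2)$ queries.
Girardi, Mele, Zhao, Fanizza, and Lami \cite{GMZFL25} showed that $\Omega(rd_1d_2)$ queries are necessary at constant error.
For $rd_2\geq 2d_1$, Oufkir and Girardi \cite{OG26} came within a logarithmic factor of the upper bound, and Chen, Zhang, and Yu \cite{CZY26} matched it.

The proof in \cite{CZY26} has two halves: certain families of isometries are hard to discriminate, and one such family gives $\exp(\Omega(rd_1d_2))$ well-separated channels.
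Both halves involve substantial computation with the Haar measure.
Here we keep this plan and replace each half by an elementary argument.

\subsection{Main results}

We reprove the following theorem of \cite{CZY26}.

\begin{theorem}[Lower bound away from the boundary, Theorem~\ref{thm:tomography} restated]\label{thm:main}
Let $d_1,d_2,r$ be positive integers with $2d_1/d_2\leq r\leq d_1d_2$, and let $0<\varepsilon\leq 10^{-3}$.
Learning a channel from dimension $d_1$ to dimension $d_2$ of Kraus rank at most $r$, with diamond norm error $\varepsilon$ and success probability $2/3$, takes $\Omega(rd_1d_2/\varepsilon^2)$ queries.
\end{theorem}

The condition $r\leq d_1d_2$ loses nothing, since no channel has larger Kraus rank.
Setting $d_1=d_2$ or $d_1=1$ gives the two special cases singled out in \cite{CZY26}; the second is originally due to \cite{SSW25}.

\begin{corollary}[Equal dimensions, and states]
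Let $d\geq 2$ and $0<\varepsilon\leq 10^{-3}$.
For $2\leq r\leq d^2$, learning a $d$-dimensional channel of Kraus rank at most $r$ to diamond norm error $\varepsilon$ takes $\Omega(rd^2/\varepsilon^2)$ queries.
For $1\leq r\leq d$, learning a $d$-dimensional state of rank at most $r$ to trace norm error $\varepsilon$ takes $\Omega(rd/\varepsilon^2)$ copies.
\end{corollary}

The main idea is to run the algorithm on operators that are not isometries.
Suppose the oracle is $V_0+B$, where $\|B\|\leq\delta$ and the images of $V_0$ and $B$ are orthogonal.
Replace it by $V_0+zB$ with $|z|>1$.
The final state is a polynomial in $z$, and by orthogonality each query multiplies its squared norm by at most $1+(|z|^2-1)\delta^2$.
So after $n$ queries the terms of degree much larger than $n\delta^2$ are negligible, and the terms of low degree lie in a space of small dimension.
One application of Cauchy--Schwarz combines these two facts (Theorem~\ref{thm:discrimination}).

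For the packing we use sign matrices whose operator norm is small both before and after a reshaping.
The first bound lets us complete them to isometries.
The second converts Hamming distance into distance between channels.
Table~\ref{tab:tools} compares the tools with those of the earlier proofs.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{2.7cm}|p{5.9cm}|p{6.1cm}|}
\hline
 & Discrimination bound & Packing \\ \hline
\cite{CZY26,CGOYZ26} & Combs and testers, Haar twirls, Schur's lemma, entropy estimates by degree & Second and fourth Haar moments, concentration on the unitary group, separate constructions for different dimensions \\ \hline
\cite{CO26b} (near the boundary) & Combs and testers, Haar-random masks, Schur--Weyl duality & Volumes of matrix balls, the Blaschke--Santal\'o inequality \\ \hline
\textbf{This paper} & Parseval's identity, Cauchy--Schwarz, counting monomials & Hoeffding's inequality, nets of the sphere, a greedy code \\ \hline
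\end{tabular}
\caption{Tools used to prove $\Omega(rd_1d_2/\varepsilon^2)$ lower bounds.}
\label{tab:tools}
\end{table}

\subsection{Related work}

The closest work is \cite{CZY26}.
It was later merged with \cite{CYZ25,OG26} into \cite{CGOYZ26}, which extends the same method to $rd_2\geq(1+c)d_1$ for any fixed $c>0$.
Chen and Oufkir \cite{CO26b} then proved the diamond norm bound for $d_1<rd_2<\frac43d_1$ with a different hard family.

Several of our ingredients come from these papers.
Expanding by the number of perturbation factors, and charging each order the dimension of a symmetric subspace, is the strategy of \cite{CZY26}.
The shape of the hard channels is from \cite{OG26}: a center with balanced Kraus operators, a perturbation in an orthogonal output block, and a separation read from an off-diagonal block of the Choi operator.
Lemma~\ref{lem:center} is a version of the balanced centers of \cite{OG26,CO26a}.
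The reshaping of Kraus operators appears in \cite{CO26b}, as does the use of a maximal packing inside a good set of measure at least $1/2$.

Treating the final state as a polynomial in the oracle is the polynomial method \cite{BBCMW01}.
Bounding discrimination by the dimension of the span of the final states goes back at least to \cite{FGGS99}.
Bounds of this type for continuous families of oracles appear in \cite{BMQ22,HKOT23,GMZFL25} and \cite[Appendix~E]{QFT26}.
The greedy code is the Gilbert--Varshamov argument, and our completion to an isometry is the textbook way of writing a contraction as the average of two isometries.

The contributions of this paper are the evaluation at $|z|>1$, which replaces the construction of a dominating comb, and the packing by sign matrices, which replaces the Haar moment and concentration estimates.

\subsection{Discussion}

The same proof gives the bound for Choi trace norm error.
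With another choice of three integers, it also gives the diamond norm bound of \cite{CGOYZ26} for $rd_2\geq(1+c)d_1$ (Remark~\ref{rem:extensions}).
It does not recover the optimal bound of \cite{CO26b} when $rd_2-d_1=o(d_1)$, because too little room is left for an orthogonal perturbation.
It would be interesting to find an equally short proof in that regime.

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm.
They satisfy $\|Z\|_F^2\leq\|Z\|\,\|Z\|_1$.
The L\"owner order is denoted by $\sqsubseteq$, and $[m]=\{1,\ldots,m\}$.
The vectorization of a matrix $Z$ is $\kett{Z}=\sum_j Z\ket{j}\otimes\ket{j}$.

A linear map $T:\C^a\to\C^s\otimes\C^b$ is an $sb\times a$ matrix, and can be written as $T=\sum_{i=1}^s\ket{i}\otimes T_i$.
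Its \emph{reshaping} is the $ab\times s$ matrix
\[
\wt T=\sum_{i=1}^s\kett{T_i}\bra{i},
\]
which has the same entries in different positions.
The $(i,j)$ entry of $\wt T^\dag\wt T$ is $\tr(T_i^\dag T_j)$.

\subsection{Quantum channels}

Let $\qchannel^r_{d_1,d_2}$ be the set of channels from $\C^{d_1}$ to $\C^{d_2}$ of Kraus rank at most $r$.
Every isometry $V:\C^{d_1}\to\C^r\otimes\C^{d_2}$ \emph{induces} such a channel, namely $\rho\mapsto\tr_{\C^r}(V\rho V^\dag)$.
The diamond distance $\|\mathcal E-\mathcal F\|_\diamond$ is the maximum of $\|((\mathcal E-\mathcal F)\otimes\mathrm{id})(\rho)\|_1$ over states $\rho$ of the input and a reference system.

If the channel induced by an isometry $T:\C^a\to\C^s\otimes\C^{d_2}$ is applied to half of the maximally entangled state $\kett{I_a}/\sqrt a$, the output is
\begin{equation}\label{eq:choi}
\frac1a\sum_{i=1}^s\kett{T_i}\bbra{T_i}=\frac1a\,\wt T\,\wt T^\dag .
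\end{equation}

\subsection{Query algorithms and discrimination}

An algorithm may keep a quantum memory and apply arbitrary channels between its queries.
We purify its initial state and intermediate channels, and defer all measurements.
An algorithm with $n$ queries to an isometry $V$ then prepares
\begin{equation}\label{eq:algorithm}
W_n(V\otimes I)\,W_{n-1}(V\otimes I)\cdots W_1(V\otimes I)\,\phi
\end{equation}
and measures it with a POVM $\{M_x\}$.
The unit vector $\phi$, the isometries $W_t$, and the POVM do not depend on $V$.

In the \emph{discrimination problem} for a finite family $\{V_x\}$, the oracle is some $V_x$ and the goal is to output $x$.
We write $p_x$ for the probability of the output $x$ when the oracle is $V_x$.

\section{Hardness of discriminating isometries}

\subsection{Hard instance}

\begin{definition}\label{def:hard}
Let $N\geq1$ and $\delta>0$.
A finite family of isometries $\{V_x\}$ is \emph{$(N,\delta)$-hard} if there are a linear map $V_0$ and an $N$-dimensional complex vector space $\mathcal S$ of linear maps such that, for every $x$,
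\[
V_x=V_0+B_x,\qquad B_x\in\mathcal S,\qquad V_0^\dag B_x=0,\qquad\|B_x\|\leq\delta .
\]
\end{definition}

This includes the hard sets of \cite{CZY26}.
It also allows the perturbation to vanish on part of the input space, which is why odd $d_2$ will need no separate treatment.

\subsection{Hardness of the discrimination problem}

\begin{theorem}\label{thm:discrimination}
For an $(N,\delta)$-hard family, every $n$-query algorithm satisfies
\[
\sum_x p_x\leq\exp\bigl(2\delta\sqrt{nN}\bigr).
\]
\end{theorem}

\begin{proof}
For $n=0$ the sum is at most $1$, so let $n\geq1$.
For any $B\in\mathcal S$, let $\psi(B)$ be the vector \eqref{eq:algorithm} with $V=V_0+B$, whether or not this is an isometry.
Expanding the product gives
\[
\psi(B)=\sum_{k=0}^n\psi_k(B),
\]
where $\psi_k$ is a homogeneous polynomial of degree $k$, with vector coefficients, in the $N$ complex coordinates of $B$.
Let $P_k$ project onto the span of these coefficients.
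Then $\psi_k(B)$ lies in the range of $P_k$ for every $B$, and $\tr P_k$ is at most the number of monomials of degree $k$ in $N$ variables.
These numbers have generating function $(1+t+t^2+\cdots)^N$.
Fix $u>0$ and put $t=1/(1+u)$ to get
\begin{equation}\label{eq:dimension}
\sum_k(1+u)^{-k}\tr P_k\leq(1+1/u)^N\leq e^{N/u}.
\end{equation}

Next, let $z\in\C$ satisfy $|z|^2=1+u$.
Since $V_0^\dag B_x=0$ and $V_x$ is an isometry,
\[
(V_0+zB_x)^\dag(V_0+zB_x)=V_x^\dag V_x+uB_x^\dag B_x\sqsubseteq(1+u\delta^2)I .
\]
Hence $\psi(zB_x)=\sum_kz^k\psi_k(B_x)$ has squared norm at most $(1+u\delta^2)^n$.
Averaging over the phase of $z$ removes the cross terms (Parseval's identity) and leaves
\begin{equation}\label{eq:weight}
\sum_k(1+u)^k\|\psi_k(B_x)\|^2\leq e^{nu\delta^2}.
\end{equation}

Finally, a vector $v$ in the range of $P_k$ satisfies $vv^\dag\sqsubseteq\|v\|^2P_k$.
The triangle inequality therefore gives
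\[
\sqrt{p_x}=\bigl\|M_x^{1/2}\psi(B_x)\bigr\|\leq\sum_k\|\psi_k(B_x)\|\sqrt{\tr(M_xP_k)} .
\]
By Cauchy--Schwarz and \eqref{eq:weight},
\[
p_x\leq e^{nu\delta^2}\sum_k(1+u)^{-k}\tr(M_xP_k).
\]
Summing over $x$, and using $\sum_xM_x=I$ and \eqref{eq:dimension}, we obtain $\sum_xp_x\leq\exp(nu\delta^2+N/u)$.
Take $u=\sqrt{N/n}/\delta$.
\end{proof}

\section{Instantiation}

\subsection{Construction}\label{sec:construction}

Assume $2d_1/d_2\leq r\leq d_1d_2$, which forces $d_2\geq2$. Set
\[
b=\lfloor d_2/2\rfloor,\qquad a=\min\{d_1,rb\},\qquad s=\min\{r,d_1b\},\qquad N=abs .
\]
Since $sb=\min\{rb,d_1b^2\}$ and $ab=\min\{d_1b,rb^2\}$, we have
\begin{equation}\label{eq:tall}
a\leq sb\qquad\text{and}\qquad s\leq ab .
\end{equation}
In other words, a map $\C^a\to\C^s\otimes\C^b$ and its reshaping both have at least as many rows as columns.
From $b\geq d_2/3$ we get $a\geq 2d_1/3$ and $s\geq r/3$, so
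\begin{equation}\label{eq:N}
N\geq\tfrac{2}{27}\,rd_1d_2 .
\end{equation}

We need a center and a set of perturbations.
The next two lemmas provide them.
Their proofs use only \eqref{eq:tall} and are given in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:center}
There is an isometry $K:\C^a\to\C^s\otimes\C^b$ with $\wt K^\dag\wt K\sqsupseteq\frac{a}{2s}I$.
\end{lemma}

\begin{lemma}\label{lem:code}
There are $L\geq\max\{2,\frac12e^{N/8}\}$ isometries $\Delta_1,\ldots,\Delta_L:\C^a\to\C^s\otimes\C^b$ such that $\|\wt\Delta_x-\wt\Delta_y\|_1\geq\sqrt{as}/128$ whenever $x\neq y$.
\end{lemma}

Write $\C^{d_1}=\C^a\oplus\C^{d_1-a}$, regard $\C^s$ as a subspace of $\C^r$, and fix two orthogonal copies $\mathcal H_0,\mathcal H_1$ of $\C^b$ in $\C^{d_2}$.
Let $K$ map into $\C^s\otimes\mathcal H_0$, and let every $\Delta_x$ map into $\C^s\otimes\mathcal H_1$.
In $\C^r\otimes\C^{d_2}$, the orthogonal complement of $\operatorname{im}K\oplus(\C^s\otimes\mathcal H_1)$ has dimension $rd_2-a-sb$.
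This is at least $d_1-a$, because $sb\leq rd_2/2\leq rd_2-d_1$.
Fix any isometry $F$ from $\C^{d_1-a}$ into this complement; it is absent if $a=d_1$.

For $0<\delta<1$ and $x\in[L]$, define the block matrix
\begin{equation}\label{eq:family}
V_x=\Bigl[\ \sqrt{1-\delta^2}\,K+\delta\Delta_x\ \Big|\ F\ \Bigr]:\ \C^{d_1}\to\C^r\otimes\C^{d_2}.
\end{equation}
The isometries $K$, $\Delta_x$, $F$ have mutually orthogonal images, so $V_x$ is an isometry.
Let $\mathcal E_x\in\qchannel^r_{d_1,d_2}$ be the channel it induces.
The family $\{V_x\}$ is $(N,\delta)$-hard, with
\[
V_0=\bigl[\sqrt{1-\delta^2}\,K\ \big|\ F\bigr],\qquad
B_x=\bigl[\delta\Delta_x\ \big|\ 0\bigr],\qquad
\mathcal S=\bigl\{[\,Z\mid 0\,] : Z\text{ maps }\C^a\text{ to }\C^s\otimes\mathcal H_1\bigr\}.
\]

\subsection{Lower bound for tomography}

\begin{theorem}\label{thm:tomography}
Let $d_1,d_2,r$ be positive integers with $2d_1/d_2\leq r\leq d_1d_2$, and let $0<\varepsilon\leq10^{-3}$.
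Suppose that for every $\mathcal E\in\qchannel^r_{d_1,d_2}$, an algorithm with $n$ queries to $\mathcal E$ outputs $\widehat{\mathcal E}$ with $\|\widehat{\mathcal E}-\mathcal E\|_\diamond\leq\varepsilon$ with probability at least $2/3$.
Then $n\geq10^{-11}\,rd_1d_2/\varepsilon^2$.
\end{theorem}

\begin{proof}
Use the family \eqref{eq:family} with $\delta=512\varepsilon<1/\sqrt2$.
We first show that its channels are separated.
Apply $\mathcal E_x$ to half of $\kett{I_a}/\sqrt a$, an input on which $F$ plays no role.
By \eqref{eq:choi}, the block of the output that maps $\mathcal H_0\otimes\C^a$ to $\mathcal H_1\otimes\C^a$ is
\[
\frac{\delta\sqrt{1-\delta^2}}{a}\,\wt\Delta_x\wt K^\dag .
\]
Passing to a block does not increase the trace norm.
Also, Lemma~\ref{lem:center} gives
\[
\|Z\wt K^\dag\|_1=\tr\sqrt{Z\wt K^\dag\wt KZ^\dag}\geq\sqrt{\frac{a}{2s}}\,\|Z\|_1
\]
for every matrix $Z$ with $s$ columns.
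Taking $Z=\wt\Delta_x-\wt\Delta_y$ with $x\neq y$ and using Lemma~\ref{lem:code}, we find
\[
\|\mathcal E_x-\mathcal E_y\|_\diamond
\geq\frac{\delta\sqrt{1-\delta^2}}{a}\cdot\sqrt{\frac{a}{2s}}\cdot\frac{\sqrt{as}}{128}
=\frac{\delta\sqrt{1-\delta^2}}{128\sqrt2}
>\frac{\delta}{256}=2\varepsilon .
\]

Now, given the oracle $V_x$, run the tomography algorithm on $\mathcal E_x$ by leaving the register $\C^r$ untouched after each query.
Output the index of a channel in the family nearest to the estimate.
By the separation, this discrimination algorithm has $p_x\geq2/3$ for all $x$.
Theorem~\ref{thm:discrimination} gives
\[
\tfrac23L\leq\exp\bigl(2\delta\sqrt{nN}\bigr).
\]
The left side is at least $\frac43$ and at least $\frac13e^{N/8}$, so its fifth power is at least $(\frac43)^4\cdot\frac13e^{N/8}\geq e^{N/8}$.
Thus $N/40\leq2\delta\sqrt{nN}$, and by \eqref{eq:N},
\[
n\geq\frac{N}{(80\delta)^2}\geq\frac{2}{27\cdot40960^2}\cdot\frac{rd_1d_2}{\varepsilon^2}\geq10^{-11}\,\frac{rd_1d_2}{\varepsilon^2}.\qedhere
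\]
\end{proof}

\begin{remark}\label{rem:extensions}
The block used above also occurs in the normalized Choi state of $\mathcal E_x$, multiplied by $a/d_1\geq2/3$.
So the theorem holds as well for algorithms that achieve Choi trace norm error $2\varepsilon/3$.

Moreover, the bound $n\geq N/(80\delta)^2$ for diamond norm error uses only \eqref{eq:tall} and the conditions $a\leq d_1$, $2b\leq d_2$, $s\leq r$, and $sb\leq\alpha$, where $\alpha=rd_2-d_1$.
If $d_2\geq2$ and $1\leq\alpha\leq d_1$, these all hold for $b=\min\{\lfloor d_2/2\rfloor,\alpha\}$, $s=\min\{r,\lfloor\alpha/b\rfloor\}$, and $a=sb$.
Then $a\geq\alpha/3$ and $N=a^2$.
This recovers the bound $\Omega(\alpha^2/\varepsilon^2)$ of \cite{CGOYZ26}, which is $\Omega(rd_1d_2/\varepsilon^2)$ when $\alpha\geq cd_1$ for a fixed $c>0$.
\end{remark}

\subsection{Technical lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
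We give $b\times a$ matrices $K_1,\ldots,K_s$, no two of which are nonzero in the same position, with $\sum_iK_i^\dag K_i=I$ and $\|K_i\|_F^2\geq a/(2s)$.
Then $K=\sum_i\ket{i}\otimes K_i$ is an isometry, and $\wt K^\dag\wt K$ is diagonal with entries $\|K_i\|_F^2$.

If $s\leq a$, split $[a]$ into $s$ blocks of size $\lfloor a/s\rfloor$ or $\lceil a/s\rceil$.
These sizes are at most $b$ by \eqref{eq:tall}.
Let $K_i$ send the $\ell$-th basis vector of block $i$ to $\ket{\ell}$ and vanish on the other blocks.
Then $\|K_i\|_F^2\geq\lfloor a/s\rfloor\geq a/(2s)$.

If $s>a$, split $[s]$ into nonempty blocks $J_1,\ldots,J_a$ of size at most $\lceil s/a\rceil$, which is at most $b$ by \eqref{eq:tall}.
When $i$ is the $\ell$-th element of $J_j$, let $K_i=|J_j|^{-1/2}\ket{\ell}\bra{j}$.
Then $\|K_i\|_F^2\geq1/\lceil s/a\rceil\geq a/(2s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
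Call a sign matrix $X\in\{\pm1\}^{sb\times a}$ \emph{good} if
\[
\|X\|\leq8\sqrt{sb}\qquad\text{and}\qquad\|\wt X\|\leq8\sqrt{ab}.
\]
If $X$ is a uniformly random sign matrix, then so is $\wt X$.
By \eqref{eq:tall} and Fact~\ref{fact:norm}, at least half of the $2^N$ sign matrices are good.

Start from a good pair $X,-X$, and extend it to a maximal list $X_1,\ldots,X_L$ of good matrices that pairwise differ in at least $N/4$ entries.
By maximality, every good matrix differs from some $X_x$ in fewer than $N/4$ entries, so its entrywise inner product with $X_x$ exceeds $N/2$.
For each $x$, this holds for at most a fraction $e^{-N/8}$ of all sign matrices, by Fact~\ref{fact:hoeffding}.
Hence $L\geq\max\{2,\frac12e^{N/8}\}$.
For $x\neq y$, each differing entry contributes $4$ to the squared Frobenius distance, so
\begin{equation}\label{eq:signs}
\|\wt X_x-\wt X_y\|_1\geq\frac{\|\wt X_x-\wt X_y\|_F^2}{\|\wt X_x-\wt X_y\|}\geq\frac{N}{16\sqrt{ab}} .
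\end{equation}

It remains to turn these matrices into isometries.
The real matrix $X_x/(8\sqrt{sb})$ has norm at most $1$, and $a\leq sb$.
Its singular value decomposition can therefore be written as $O_1\cos(\Theta)O_2^{\mathrm T}$, where $O_1$ is a real $sb\times a$ isometry, $O_2$ is real orthogonal, and $\Theta$ is real diagonal.
Set
\[
\Delta_x=O_1e^{\mathrm i\Theta}O_2^{\mathrm T}.
\]
This is an isometry whose entrywise real part is $X_x/(8\sqrt{sb})$.
Taking the entrywise real part commutes with reshaping.
It does not increase the trace norm, since a matrix and its complex conjugate have the same singular values.
So \eqref{eq:signs} gives
\[
\|\wt\Delta_x-\wt\Delta_y\|_1\geq\frac{1}{8\sqrt{sb}}\cdot\frac{abs}{16\sqrt{ab}}=\frac{\sqrt{as}}{128}.\qedhere
\]
\end{proof}

\section{Auxiliary facts}

Both facts below are standard (see, e.g., \cite{Ver18}); we include their short proofs.

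\begin{fact}[Hoeffding's inequality]\label{fact:hoeffding}
If $\sigma$ is a uniformly random sign vector, $c$ is a real unit vector, and $t\geq0$, then $\Pr[\langle c,\sigma\rangle\geq t]\leq e^{-t^2/2}$.
\end{fact}

\begin{proof}
By Markov's inequality, the probability is at most
$e^{-t^2}\,\mathbb E\,e^{t\langle c,\sigma\rangle}=e^{-t^2}\prod_j\cosh(tc_j)$.
Now use $\cosh y\leq e^{y^2/2}$.
\end{proof}

\begin{fact}\label{fact:norm}
If $S$ is a uniformly random $m\times k$ sign matrix and $k\leq m$, then $\Pr[\|S\|>8\sqrt m]\leq1/4$.
\end{fact}

\begin{proof}
Take maximal $\frac14$-separated subsets of the unit spheres of $\mathbb R^m$ and $\mathbb R^k$.
They are $\frac14$-nets.
The balls of radius $\frac18$ around their points have disjoint interiors and lie in a ball of radius $\frac98$, so each net has at most $9^m$ points.
Approximating the top singular vectors of $S$ by net points gives $\|S\|\leq\max_{v,w}v^{\mathrm T}Sw+\frac12\|S\|$, where $v,w$ range over the two nets.
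So $\|S\|>8\sqrt m$ implies $v^{\mathrm T}Sw>4\sqrt m$ for some such pair.
By Fact~\ref{fact:hoeffding} and a union bound, this has probability at most $81^me^{-8m}<1/4$.
\end{proof}

\end{document}
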